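# COMPUTING STEPS IN TWO TRUST REGIONS IN NEARLY MATRIX MULTIPLICATION TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic model can be minimized on one ellipsoid with a small number of matrix factorizations. With a second ellipsoid one obtains the Celis–Dennis–Tapia problem, for which duality fails and the best high-accuracy global methods known to us take on the order of $n^6$ operations. This paper shows that the second constraint does not raise the exponent above that of a factorization. For data of bounded norm, we minimize an arbitrary quadratic on the unit ball subject to one arbitrary quadratic inequality, with additive error $\varepsilon$ in the objective and in that inequality. The algorithm is randomized and takes $n^\tau\log^{O(1)}(n/\varepsilon)$ expected bit operations for any fixed $\tau$ above the exponent of matrix multiplication. The power of the logarithm depends on $\tau$ and is large. No constraint qualification or eigenvalue gap is assumed.

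AMS Subject Classifications: 90C20, 90C26, 65K05, 68Q25

Key Words: Trust regions, CDT problem, negative curvature, matrix pencils

## SIGNIFICANCE AND EXPLANATION

In constrained optimization one often wants a step that stays near the current iterate and also reduces the violation of the linearized constraints. The step must then lie in two quadratic regions at once, and the model may have local minimizers there that are not global. We show that the search for a global minimizer can be confined to about $\rho^2$ subspaces of dimension about $n/\rho$. Since the cost of dense linear algebra grows faster than the square of the dimension, repeating this reduction is profitable. The result is a complexity bound, not a practical code.

## 1. Introduction

Gay [Gay79] calls a minimizer of a quadratic model on a neighborhood of the current iterate an optimal locally constrained (OLC) step. For an ellipsoidal neighborhood he characterizes such steps by a multiplier that makes the shifted Hessian positive semidefinite, and he computes them by attempting Cholesky factorizations. When the shifted Hessian is nearly singular, he adds an approximate eigenvector to the solution of a linear system. We ask whether an OLC step remains about as cheap as a factorization when a second ellipsoid is imposed, so that this characterization is lost.

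After a change of variables and a scaling, the problem is

$$\text{minimize }\varphi_0(s)\quad\text{subject to}\quad \|s\|\le1,\quad \varphi_1(s)\le0, \tag{1.1}$$

where $s\in\mathbb R^n$, the $H_j$ are symmetric, and

$$\varphi_j(s)=c_j+g_j^Ts+\tfrac12s^TH_js,\qquad \|H_j\|\le1,\quad\|g_j\|\le1,\quad |c_j|\le2. \tag{1.2}$$

Norms are Euclidean or spectral unless marked $F$ for Frobenius. Both $H_0$ and $H_1$ may be indefinite. The data are given in fixed-point binary form, and only their leading bits will be read.

We call $s$ *$\varepsilon$-optimal* if $\|s\|\le1$, $\varphi_1(s)\le\varepsilon$, and $\varphi_0(s)\le\varphi_0(s')+\varepsilon$ for every feasible $s'$. Let $\omega$ be the exponent of matrix multiplication and fix $\tau>\omega$. Our main result, Theorem 5.1, is that a randomized algorithm finds an $\varepsilon$-optimal step, or reports infeasibility, in

$$n^\tau\log^{O(1)}(n/\varepsilon) \tag{1.3}$$

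expected bit operations, with error probability at most $\varepsilon$. Ordinary matrix multiplication gives $\tau=3$. It is known that $\omega<2.372$ [WilXXZ24], and a recent preprint gives $\omega\le9/4$ [Ope26].

It is convenient to work with the problem

$$\varphi^*=\min_{\|s\|\le1}\varphi(s),\qquad \varphi=\max\{\varphi_0,\varphi_1\}, \tag{1.4}$$

to which (1.1) reduces by bisection on $c_0$. In (1.4) we allow $|c_j|\le6$. Put

$$H(t)=(1-t)H_0+tH_1,\qquad g(t)=(1-t)g_0+tg_1,$$

and for $t\in[0,1]$ let $\lambda_1(t)\le\dots\le\lambda_n(t)$ be the eigenvalues of $H(t)$. They lie in $[-1,1]$. The functions $H$, $g$ and $\lambda_j$ have Lipschitz constant 2, as does $\varphi$ on the unit ball.

In §2 we characterize a nearly optimal step for (1.4) by a shifted linear system whose shift lies near or below the bottom of the spectrum. In §3 we show that the solutions of all such systems lie near a few subspaces of small dimension. We compute these subspaces in §4 and apply the reduction recursively in §5.

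Problem (1.1) is due to Celis, Dennis and Tapia [CelDT85]. Yuan [Yua90] showed that the Hessian of the Lagrangian may have a negative eigenvalue at a global minimizer, and Ai and Zhang [AiZ09] determined when there is a duality gap. Stronger relaxations are still being developed [BurA26]. Bienstock [Bie16], building on Barvinok [Bar93], proved that the problem can be solved in time polynomial in the input length and $\log(1/\varepsilon)$; we use his algorithm in very small dimension. Consolini and Locatelli [ConL17] gave another polynomial method. Sakaue, Nakatsukasa, Takeda and Iwata [SakNTI16] find all Karush–Kuhn–Tucker points from eigenvalue problems of order $O(n^2)$. Their $O(n^6)$ is the best explicit operation count that we know.

Several of our tools are borrowed. If $H_0$ and $H_1$ are diagonal, the eigenvalue curves are $n$ lines. A random sample of about $\rho$ lines then divides the plane into about $\rho^2$ cells, each crossed by about $n/\rho$ lines [Cla87, ChaF90]. A general pencil has no lines to sample. In their place we use a polynomial of degree about $\rho$ that imitates $\det(H(t)-yI)^{\rho/n}$. Its construction follows Demailly's approximation of plurisubharmonic functions [Dem92], with a random choice as in Shiffman and Zelditch [ShiZ99]. Using different subspaces on different parameter intervals is familiar from reduced basis methods [EftPR10]. What we add is a worst-case bound on the number and dimension of such subspaces, and a way to compute them.

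The following conventions hold in §§2–4. We take $0<\varepsilon<1/2$, a power of two $\eta$, and an integer $\rho$ such that

$$\eta\le\min\Big\{\eta_0,\frac{\varepsilon^3}{4000\,n}\Big\},\qquad L=\ln\frac1\eta,\qquad L^4\le\rho\le n,\qquad \kappa=\frac n\rho. \tag{1.5}$$

Here $\eta_0$ is a small absolute constant, so that absolute constants can be absorbed into a factor $L$. Roots and eigenvalues are counted with multiplicity.

## 2. Characterizing a Nearly Optimal Step

The next theorem takes the place of Theorem 2.1 of [Gay79]. The shifted Hessian need not be semidefinite, but at most three of its eigenvalues are small or negative.

**Theorem 2.1.** Let $z$ be uniformly distributed on the unit sphere of $\mathbb R^n$. With probability at least $1-\varepsilon$ there are $t^*\in[0,1]$, $\alpha\in[0,3]$ and $\hat s$ such that $\|\hat s\|\le1$, $\varphi(\hat s)\le\varphi^*+4\varepsilon$, and

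$$(H(t^*)+\alpha I)\hat s=-g(t^*)-\varepsilon z, \tag{2.1}$$

$$\lambda_4(t^*)+\alpha\ge70\eta. \tag{2.2}$$

*Proof:* Let $\hat s$ minimize

$$\varepsilon\ln\big(e^{\varphi_0(s)/\varepsilon}+e^{\varphi_1(s)/\varepsilon}\big)+\varepsilon z^Ts$$

on the unit ball. This function differs from $\varphi$ by at most $2\varepsilon$ there, so $\varphi(\hat s)\le\varphi^*+4\varepsilon$. For some $t^*\in[0,1]$, its gradient at $\hat s$ is $H(t^*)\hat s+g(t^*)+\varepsilon z$, and its Hessian is $H(t^*)$ plus a matrix of rank at most one.

The first-order conditions give (2.1) with $\alpha\ge0$, and with $\|\hat s\|=1$ if $\alpha>0$. Hence $\alpha\le3$. The second-order conditions make $H(t^*)+\alpha I$ positive semidefinite on a subspace of codimension at most two, so $\lambda_3(t^*)+\alpha\ge0$.

Put $\gamma=70\eta$. For each of the at most $2/\gamma$ multiples $t$ of $\gamma$ in $[0,1]$, fix a matrix $U_t$ of orthonormal eigenvectors for $\lambda_3(t)$ and $\lambda_4(t)$. Suppose (2.2) fails, and take such a $t$ within $\gamma$ of $t^*$. Both eigenvalues are then within $3\gamma$ of $-\alpha$, and (2.1) holds at $t$ with error at most $4\gamma$. Therefore

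$$\|U_t^T(g(t)+\varepsilon z)\|\le7\gamma.$$

The density of $U_t^Tz$ in $\mathbb R^2$ is at most $n/(2\pi)$. Summing over $t$, the probability of failure is at most $49n\gamma/\varepsilon^2\le\varepsilon$. ∎

## 3. (Near) Singularity in $H(t)-yI$

If the eigenvalues of $H(t)$ were evenly spread, perturbation theory would give a small subspace for each short interval of $t$. The difficulty is that many eigenvalues may cluster along a curve, at any scale. We first construct an algebraic curve of low degree that follows all such clusters. The constructions in this section serve only in the analysis.

A *grid point* is a multiple of $\eta^{70}$ in $[0,1]$. For real $a\le b$, possibly infinite, let

$$\Diamond[a,b]=\{y\in\mathbb C:\ |\operatorname{Im}y|\le\min(\operatorname{Re}y-a,\ b-\operatorname{Re}y)\}.$$

Put $f(t,y)=\det(H(t)-yI)$.

We use the following case of the Ohsawa–Takegoshi extension theorem [OhsT87], in the form given in [Ohs88]. *If $U$ is plurisubharmonic on $\mathbb C^2$ and $U(u_0)>-\infty$, there is an entire function $\sigma$ with $\sigma(u_0)=1$ and*

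$$\int_{\mathbb C^2}|\sigma|^2e^{-2U}(1+\|u-u_0\|^2)^{-3}\le Ce^{-2U(u_0)}, \tag{3.1}$$

*where $C$ is an absolute constant.*

**Lemma 3.1.** There is a polynomial $\sigma(t,y)$ of total degree at most $\rho+1$ such that the following holds at every grid point $t$. We have $\sigma(t,\pm i)\ne0$, and if $[a,b]$ contains $N$ eigenvalues of $H(t)$, then $\Diamond[a-2\eta,b+2\eta]$ contains at least $N/\kappa-L^3$ roots of $\sigma(t,\cdot)$.

*Proof:* Write $u=(t,y)$ and $U=\kappa^{-1}\ln|f|$. Consider the Hilbert space of entire functions with

$$\int|\sigma|^2e^{-2U}(1+\|u\|^2)^{-3}<\infty.$$

Since $e^U$ grows at most like $\|u\|^\rho$, the mean value inequality on balls of radius $\|u\|$ shows that each member is a polynomial of degree at most $\rho+1$. Let $\{\sigma_l\}$ be an orthonormal basis and put $\beta=(\sum|\sigma_l|^2)^{1/2}$. Then $\beta(u)$ is the largest modulus at $u$ of a member of norm one.

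Let $t\in[0,1]$, $|y|\le2$ and $\operatorname{Im}y\ne0$. By (3.1), $\ln\beta(u)\ge U(u)-O(1)$. On the ball of radius $|\operatorname{Im}y|/(3n)$ about $u$ we have $|f|\le(1+1/n)^n|f(u)|$, because $\|(H(t)-yI)^{-1}\|\le1/|\operatorname{Im}y|$. Thus $U\le U(u)+1$ on that ball, and the mean value inequality bounds $\beta(u)$ from above. Together these give

$$|\ln\beta(u)-U(u)|\le O(1)+2\ln(3n/|\operatorname{Im}y|). \tag{3.2}$$

Fix a smooth function $\chi_0:\mathbb C\to[0,1]$ that is supported in $\Diamond[0,\infty]$, equals 1 on $[1,\infty)$, and has $l$-th derivatives $O((1+|w|)^{-l})$ for $l\le2$. A cutoff in $\operatorname{Re}w$ times a cutoff in $\operatorname{Im}w/\operatorname{Re}w$ will do. For multiples $x_1<x_2$ of $\eta$ in $[-2,2]$, put

$$\chi(y)=\chi_0\big((y-x_1)/\eta\big)\,\chi_0\big((x_2-y)/\eta\big).$$

This function is supported in $\Diamond[x_1,x_2]$ and equals 1 on $[x_1+\eta,x_2-\eta]$. Summing over dyadic annuli about $x_1$ and $x_2$ gives

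$$A:=\int|\Delta\chi|=O(L),\qquad \int|\Delta\chi|\,\ln\frac{3n}{|\operatorname{Im}y|}=O(L^2). \tag{3.3}$$

Let $\sigma$ be a combination of the $\sigma_l$ with independent standard complex Gaussian coefficients. Wherever $\beta\ne0$, the quotient $\sigma/\beta$ is standard complex Gaussian, so $\mathbb E\exp\big|\ln|\sigma/\beta|\big|\le3$. For fixed $t$, Jensen's inequality gives

$$\mathbb E\exp\Big(A^{-1}\int|\Delta\chi|\,\big|\ln|\sigma/\beta|\big|\Big)\le3.$$

There are at most $\eta^{-73}$ pairs of a grid point and a function $\chi$. With positive probability, the last integral is therefore at most $74LA$ for all of them. Also $\sigma(t,\pm i)\ne0$ at all grid points almost surely. Fix such a $\sigma$. By (3.2) and (3.3),

$$\sum_{\sigma(t,y)=0}\chi(y)-\frac1\kappa\sum_j\chi(\lambda_j(t))=\frac1{2\pi}\int(\ln|\sigma|-U)\,\Delta\chi=O(L^2).$$

We may assume $[a,b]\subset[-1,1]$. Taking $x_1\in[a-2\eta,a-\eta]$ and $x_2\in[b+\eta,b+2\eta]$ completes the proof. ∎

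Call $t\in\mathbb C$ *critical* if it is a zero of $\sigma(t,i)$, of $\sigma(t,-i)$, of the leading coefficient of $\sigma$ in $y$, or of the discriminant in $y$ of the squarefree part of $\sigma$. There are $O(\rho^2)$ critical points.

Let $J\subset[0,1]$ be a dyadic interval with midpoint $t_0$ and length $|J|\ge\eta^{40}$. Call $J$ *clear* if the disc $|t-t_0|<L^2|J|$ contains no critical point. On that disc the roots of $\sigma(t,\cdot)$ are holomorphic functions that omit $\pm i$, and any two of them are either identical or nowhere equal.

Put

$$m=\lceil\kappa L^3\rceil,\qquad K=8m+6,\qquad k=16m+7.$$

By (1.5), $k<n$.

**Lemma 3.2.** Let $J$ be clear and $3m<j<n-5m$. There is a root function $y_*(t)$, bounded by an absolute constant for $|t-t_0|\le L^2|J|/2$, such that at every grid point $t\in J$:

(i) $\lambda_{j-3m}(t)-8\eta\le\operatorname{Re}y_*(t)\le\lambda_{j+5m+1}(t)+8\eta$;

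(ii) if $\operatorname{Re}y\le\operatorname{Re}y_*(t)-30\eta$, then at most $j+5m$ eigenvalues of $H(t)$ lie within $|y-y_*(t)|/10$ of $y$.

*Proof:* Put $a=\lambda_j(t_0)$ and $b=\lambda_{j+2m}(t_0)$. Apply Lemma 3.1 at $t_0$ to the intervals $[a,b]$, $[-1,a]$ and $[b,1]$. The three diamonds contain, respectively, a root $y_*$, a set $\mathcal L$ of roots, and a set $\mathcal R$ of roots, where

$$|\mathcal L|\ge j/\kappa-L^3,\qquad|\mathcal R|\ge(n-j-2m)/\kappa-L^3.$$

All these roots have modulus at most 2 at $t_0$ and omit $\pm i$. By Schottky's theorem they are bounded by an absolute constant $C_0$ for $|t-t_0|\le L^2|J|/2$.

Let $\delta$ denote $y_*-y_l$ with $y_l\in\mathcal L$, or $y_l-y_*$ with $y_l\in\mathcal R$. In either case $\delta(t_0)+4\eta$ is a sum of two points of the cone $|\arg w|\le\pi/4$, and so lies in that cone. Unless $\delta\equiv0$, it has no zeros, and the Borel–Carathéodory inequality gives

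$$\Big|\ln\frac{\delta(t)}{\delta(t_0)}\Big|\le\frac3{L^2}\ln\frac{2C_0}{|\delta(t_0)|}\qquad(t\in J).$$

If $|\delta(t_0)|\ge\eta^2$, the right side is $O(1/L)$. Otherwise the inequality gives $|\delta(t)|\le\eta/4$. In all cases $|\delta(t)-\delta(t_0)|\le|\delta(t_0)|/10+\eta/2$. Consequently

$$\delta(t)\text{ is within }5\eta\text{ of the cone }|\arg w|\le\pi/3\qquad(t\in J). \tag{3.4}$$

Now fix a grid point $t\in J$ and put $x=\operatorname{Re}y_*(t)$. There are at most $n/\kappa+1$ roots in all. By Lemma 3.1, an interval whose enlarged diamond misses $\mathcal L$ contains at most $n-j+3m$ eigenvalues. An interval whose enlarged diamond misses $\mathcal R$ contains at most $j+5m$. By (3.4), the first statement applies to $[x+8\eta,\infty)$ and the second to $(-\infty,x-8\eta]$. This proves (i).

For (ii), put $R=|y-y_*(t)|\ge30\eta$. By (3.4), every root in $\mathcal R$ is at distance at least $R/2-5\eta$ from $y$. The real points within $R/10$ of $y$ form an interval whose enlarged diamond lies within $R/5+2\eta$ of $y$. That diamond misses $\mathcal R$. ∎

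Thus shifts that follow $y_*$ have few eigenvalues nearby. The corresponding eigenvectors may still rotate rapidly with $t$, and we must bound the dimension they sweep out.

Let $E(t)\subset\mathbb C^N$ be a holomorphic family of subspaces. This means that locally $E(t)$ is the range of a holomorphic matrix $F(t)$ of full column rank. Let $\Pi(t)$ be the orthogonal projector onto $E(t)$. Differentiation gives $\partial\Pi=(I-\Pi)F'(F^*F)^{-1}F^*$ and the standard curvature identity

$$\Delta\ln\det(F^*F)=4\|\partial\Pi\|_F^2=\|\nabla\Pi\|_F^2. \tag{3.5}$$

We call the area integral of this quantity the *energy* of $E$.

**Lemma 3.3.** Let $E(t)$ have dimension $k'$ and energy at most $M$ on the disc $|t-t_0|<2|J|$. Let $\ell\ge2$, and let $T\subset J$ be such that

$$\|\Pi(t')-\Pi(t)\|\le e^\ell|t'-t|/|J|$$

for all $t\in T$ and all $t'$ in the disc. Then some subspace of dimension $O(\ell^5(M+k'))$ is within $e^{-\ell}$ of every unit vector of every $E(t)$, $t\in T$.

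*Proof:* Put $q=\lceil3\ell\rceil$. Let $S$ be a square matrix with singular values in $[2^{-q},1]$, and let $\Pi_S(t)$ project onto $SE(t)$. We first find a subspace $V$ with

$$\dim V=O(\ell^4(M+k')),\qquad\|\Pi_{V^\perp}\Pi_S(t)\|\le1/4\quad(t\in T). \tag{3.6}$$

The function $\ln\det(F^*S^*SF)-\ln\det(F^*F)$ is independent of the local choice of $F$ and has modulus $O(k'\ell)$. Let $Q_0$ be the square of side $|J|$ centered at $t_0$. Integrate the Laplacian of this function against a cutoff that equals 1 on $Q_0$ and is supported in the disc. By (3.5), the energy of $SE$ on $Q_0$ is at most $M+O(k'\ell)$.

Subdivide $Q_0$ dyadically to depth $\nu$, and let $A_Q$ be the mean of $\Pi_S$ on a square $Q$. We have

$$\|\Pi_S(t')-\Pi_S(t)\|\le2^q\|\Pi(t')-\Pi(t)\|.$$

Hence we can take $\nu=O(\ell)$ so that $\|\Pi_S(t)-A_Q\|\le1/8$ whenever $t\in T$ lies in a smallest square $Q$.

If $Q'$ is the parent of $Q$, Poincaré's inequality bounds $\|A_Q-A_{Q'}\|_F^2$ by a constant times the energy on $Q'$. In the plane this constant does not depend on the size of the square. Summing over all levels,

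$$\|A_{Q_0}\|_F^2+\sum_{Q\ne Q_0}\|A_Q-A_{Q'}\|_F^2=O(\ell(M+k'\ell)).$$

Let $V$ be spanned by those eigenvectors of the Hermitian matrices in this sum whose eigenvalues exceed $1/(8\nu+8)$ in modulus. There are $O(\ell^4(M+k'))$ of them. For $t\in T$, the projector $\Pi_S(t)$ is within $1/8$ of a telescoping sum of $\nu+1$ of these matrices. This proves (3.6).

Now start with $S_0=I$. For $l=1,\dots,q$, let $V_l$ satisfy (3.6) for $S_{l-1}$, and put

$$S_l=(I-\tfrac12\Pi_{V_l})S_{l-1}.$$

If $v\in E(t)$ is a unit vector with $t\in T$, then $\|S_lv\|\le\frac58\|S_{l-1}v\|$. Thus $\|S_qv\|\le e^{-\ell}$, while $v-S_qv\in V_1+\dots+V_q$. ∎

These lemmas lead to the structural result on which the algorithm rests.

**Theorem 3.4.** Let $\mathcal G\subset\mathbb C^n$ be a subspace of dimension at most 3. Among the dyadic intervals $J\subset[0,1]$ of any one length $|J|\ge\eta^{40}$, all but $O(\rho^2L^2)$ have both of the following properties.

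(a) Some real polynomial $p$ of degree at most $\lceil L\rceil$ satisfies $\lambda_5(t)-9\eta\le p(t)\le\lambda_K(t)+9\eta$ on $J$.

(b) Some subspace $V_J\subset\mathbb C^n$ of dimension at most $\kappa L^{21}$ is within $\eta^{20}$ of every unit vector $x$ for which there are $t\in J$ and $y\in\mathbb C$ with

$$(H(t)-yI)x\in\mathcal G,\qquad|y|\le\eta^{-11},\qquad\operatorname{Re}y\le\lambda_{K+1}(t)-40\eta. \tag{3.7}$$

*Proof:* Only $O(\rho^2L^2)$ intervals of the given length fail to be clear. On a clear interval, apply Lemma 3.2 with $j=3m+5$. Let $p$ be the real part of the Taylor polynomial of $y_*$ of degree $\lceil L\rceil$ at $t_0$. The Taylor error on $J$ is $O(L^{-2L})$. Also $y_*'=O(\eta^{-40})$ near $J$, so we can pass from grid points to all of $J$. This gives (a).

The proof of (b) has three steps.

*Step 1: starting vectors and shifts.* Fix an ordered orthonormal eigenbasis at each grid point. There is a real $n\times9k$ matrix $G_0$ with $\|G_0\|=O(\sqrt n)$ such that $U^TG_0$ has a right inverse of norm at most 1 whenever $U$ consists of at most $k$ consecutive vectors from one of these bases. Indeed, for Gaussian $G_0$ each such condition fails with probability at most $e^{-k/2}$ [DavS01]. There are $e^{O(L)}$ conditions, and $k\ge L^3$.

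Append an orthonormal basis of $\mathcal G$ to $G_0$. This gives a matrix $G$ with $k'=O(\kappa L^3)$ columns.

Choose a set $\mathcal C$ of $O(L)$ complex numbers such that every $w$ with $\eta\le|w|\le\eta^{-12}$ is within $|w|/200$ of a member. By avoiding finitely many values, we may arrange that $f(t,y+c)$ is coprime to $\sigma(t,y)$ for each $c\in\mathcal C$.

Put $d=\lceil40L\rceil$ and

$$B(t,w)=(H(t)-wI)^{-1},\qquad F(t,w)=\begin{pmatrix}I_{k'}\\BG\\\vdots\\B^dG\end{pmatrix}.$$

On each clear $J$, take $y_*$ from Lemma 3.2 with $j=K+1+3m$, so that $j+5m=k$. Let $E_c(t)$ be the range of $F(t,y_*(t)+c)$. As a meromorphic map of one variable into a Grassmannian, $E_c$ extends holomorphically across the poles of $F$.

*Step 2: the total energy.* The range of $F(t,w)$ is the solution space of the $nd$ equations

$$(H(t)-wI)x_1=Gx_0,\qquad(H(t)-wI)x_{l+1}=x_l\quad(1\le l<d).$$

Let $\Psi(t,w)$ be $f(t,w)^d$ times the vector of maximal minors of $F$. Up to sign, its entries are the maximal minors of this linear system. They are therefore polynomials of degree at most $nd$, and one of them is $f^d$.

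Let $\xi$ be a standard complex Gaussian vector. The resultant in $y$ of $\sigma(t,y)$ and $\xi^T\Psi(t,y+c)$ is almost surely a nonzero polynomial in $t$, of degree at most $(\rho+1)nd$. Let $\mu$ be the expected counting measure of its zeros, summed over $c\in\mathcal C$. Then

$$\mu(\mathbb C)=O(\rho nL^2)=O(\kappa\rho^2L^2). \tag{3.8}$$

Consider the disc $|t-t_0|<2|J|$ of a clear interval. There the resultant is a holomorphic multiple of $\xi^T\Psi(t,y_*(t)+c)$. Moreover,

$$\mathbb E\ln|\xi^T\Psi|=\ln\|\Psi\|+\text{const},\qquad\|\Psi\|^2=|f|^{2d}\det(F^*F).$$

Take Laplacians in $t$ along $w=y_*(t)+c$, and discard the nonnegative point masses at zeros of $\Psi$. By (3.5), the energy of $E_c$ on the disc is at most $4\pi$ times its $\mu$-measure.

These discs have bounded overlap. By (3.8), all but $O(\rho^2L^2)$ of them have measure at most $\kappa$. We prove (b) for the corresponding clear intervals.

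*Step 3: approximating $x$.* Let $x$ satisfy (3.7), and replace $t$ by the nearest grid point in $J$. Then

$$(H(t)-yI)x=v+e,\qquad v\in\mathcal G,\quad\|v\|\le2\eta^{-11},\quad\|e\|\le2\eta^{70}.$$

By Lemma 3.2(i), $\operatorname{Re}y\le\operatorname{Re}y_*(t)-30\eta$. Put $R=|y-y_*(t)|$. Move $y$ a distance $R/50$ away from the real axis, and choose $c\in\mathcal C$ so that $w=y_*(t)+c$ is within $R/100$ of the resulting point. Then

$$|\operatorname{Im}w|\ge R/100\ge\eta/4,\qquad|y-w|\le3R/100. \tag{3.9}$$

Write $B=B(t,w)$ and $Y=(y-w)B$, so that $\|Y\|\le3$. Iterating the identity $x=B(v+e)+Yx$ gives

$$x=\sum_{l=0}^{d-1}Y^lB(v+e)+Y^dx.$$

The terms involving $e$ contribute $O(3^d\eta^{69})=O(\eta^{25})$.

Let $U$ consist of the eigenvectors whose eigenvalues lie within $R/10$ of $y$. By Lemma 3.2(ii) there are at most $k$ of them. Choose $a$ with $\|a\|\le1$ and $U^TG_0a=U^Tx$. The remaining eigenvalues of $Y$ have modulus at most $3/7$, so

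$$\|Y^d(x-G_0a)\|=O(2^{-d}\sqrt n)=O(\eta^{25}).$$

It follows that

$$x=\sum_{l=1}^dB^lGa_l+O(\eta^{25}),\qquad\|F(t,w)a_l\|\le e^{O(L^2)}. \tag{3.10}$$

Let $T_c$ be the set of grid points of $J$ at which $|\operatorname{Im}(y_*(t)+c)|\ge\eta/4$. Within distance $\eta^{42}$ of such a point we have $\|B\|=O(1/\eta)$. Since $F^*F\succeq I$, the projector onto $E_c$ has Lipschitz constant $e^{O(L^2)}$ there. Farther away we use the fact that two projectors differ by at most 1.

Lemma 3.3 thus applies to $E_c$ and $T_c$, with $\ell=L^3$ and $M=4\pi\kappa$. It gives a subspace of dimension $O(\kappa L^{18})$. Let $V_J$ be the sum, over $c\in\mathcal C$, of the projections of these subspaces onto each of their last $d$ blocks. Then $\dim V_J=O(\kappa L^{20})$, and (3.10) gives

$$\operatorname{dist}(x,V_J)\le d\,e^{O(L^2)-L^3}+O(\eta^{25})\le\eta^{20}.\qquad∎$$

## 4. Choosing the Subspaces

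We first find a curve that runs just above the fourth eigenvalue, up to a tolerance. We then integrate suitable resolvents along it to obtain the subspaces.

Call a quantity *moderate* if it is at most $\exp(L^{O(1)})$.Ann error is *negligible* if it can be made smaller than $\exp(-L^c)$, for any prescribed constant $c$, by using $L^{O(1)}$ bits. We use two known facts about matrices of order $N=nL^{O(1)}$.

- Products of matrices of moderate norm can be computed with negligible error in $n^\tau L^{O(1)}$ bit operations. So can inverses and QR factors when the smallest singular value has moderate reciprocal [DemDHK07, DemDH07].
- Given $\|T\|\le1$ and $\delta>0$, a randomized algorithm finds $V$ and a diagonal $\Lambda$ with $\|T-V\Lambda V^{-1}\|\le\delta$ and $\|V\|\|V^{-1}\|\le32N^{2.5}/\delta$. It succeeds with probability at least $1-14/N$ and takes $N^\tau\log^{O(1)}(N/\delta)$ bit operations [BanGKS23].

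We check the result of each randomized subroutine and repeat it if necessary, so only its running time is random. Every test below has a margin larger than the negligible errors.

**Resolvents along a curve.** Parametrize an interval $J$ affinely by $u\in[-1,1]$. Let $p$ be a real polynomial in $u$ of degree at most $D=\lceil L\rceil$ with moderate coefficients. Let $|\zeta|$ and $1/|\operatorname{Im}\zeta|$ be moderate. Then $Q(u)=H(t)-(p+\zeta)I$ has an inverse of moderate norm on $[-1,1]$.

Write $Q(0)^{-1}Q(u)=I-\sum_{l=1}^Du^lC_l$. Let $T$ be the block companion matrix with first block row $(C_1,\dots,C_D)$ and identity blocks on the subdiagonal. Block elimination shows that

$$\det(I-uT)=\det Q(u)/\det Q(0),$$

that the leading block of $(I-uT)^{-1}$ is $Q(u)^{-1}Q(0)$, and that $\|(I-uT)^{-1}\|$ is moderate on $[-1,1]$. We may therefore replace $T$ by a negligibly different matrix $V\Lambda V^{-1}$. This gives matrices $C,C'$ of moderate norm with

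$$Q(u)^{-1}=C\,\operatorname{diag}\big((1-u\Lambda_l)^{-1}\big)\,C' \tag{4.1}$$

up to a uniformly negligible error. The numbers $|\Lambda_l|$ and $|1-u\Lambda_l|^{-1}$ are moderate.

**Finding the curve.** For real $x$ define

$$\psi(t,x)=\frac1\pi\sum_j\arg(\lambda_j(t)-x+i\eta^2),$$

with arguments in $(0,\pi)$. Since $n\eta\le1$,

$$\#\{j:\lambda_j(t)\le x-\eta\}-\tfrac13\le\psi(t,x)\le\#\{j:\lambda_j(t)<x+\eta\}+\tfrac13. \tag{4.2}$$

Take $\zeta=-i\eta^2$ above. The determinant formula shows that, with negligible error, $\psi(t,p(t))$ equals its value at $u=0$ plus

$$\frac1\pi\sum_l\arg(1-u\Lambda_l).$$

The value at $u=0$ is obtained from the eigenvalues of $H(t_0)$. Each summand, including its factor $1/\pi$, is monotone in $u$, has total variation at most 1, and has moderate derivative.

Bisect $[-1,1]$ until the sum of the absolute increments on each piece is at most $1/10$. This takes $L^{O(1)}$ levels with $O(nD)$ pieces at each level. We can thus find the extreme values of $\psi(t,p(t))$ on $J$, and points attaining them, to within $1/5$ in $n^\tau L^{O(1)}$ bit operations.

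Let $\Omega$ be the convex set of polynomials of degree at most $D$ with

$$\lambda_5-10\eta\le p\le\lambda_K+10\eta\quad\text{on }J.$$

Represent polynomials by their Chebyshev coefficients, which have modulus at most 3 on $\Omega$. If $J$ has property (a), then $\Omega$ contains a ball of radius $\eta/(D+1)$. A trial polynomial with a coefficient outside $[-3,3]$ is separated from $\Omega$ at once. For any other trial polynomial $p$, the computation just described yields one of three outcomes.

1. It finds $t$ with $\psi(t,p(t)+11\eta)<9/2$. By (4.2), $p(t)<\lambda_5(t)-10\eta$, so evaluation at $t$ separates $p$ from $\Omega$.
2. It finds $t$ with $\psi(t,p(t)-11\eta)>K-1/2$. Then $p(t)>\lambda_K(t)+10\eta$, and evaluation at $t$ again separates.
3. It certifies $\psi(t,p(t)+11\eta)\ge4$ and $\psi(t,p(t)-11\eta)\le K$ throughout $J$. Then $\lambda_4-12\eta\le p\le\lambda_{K+1}+12\eta$ on $J$, and we accept $p$.

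The ellipsoid method [GroLS88, §3.2], with $L^{O(1)}$ trials and bits, either finds an accepted polynomial or shows that $\Omega$ has less volume than the ball above. In the latter case we bisect $J$ and try each half.

An interval of length at most $\eta$ has property (a) with a constant polynomial. By Theorem 3.4, starting from $[0,1]$ we therefore examine $O(\rho^2L^3)$ intervals. Subtracting $53\eta$ from the accepted polynomials gives a piecewise polynomial $p$ with

$$\lambda_4(t)-65\eta\le p(t)\le\lambda_{K+1}(t)-41\eta\qquad(0\le t\le1). \tag{4.3}$$

**Finding the subspaces.** We use the usual sinc quadrature for the sign function [Ste93]. Put $h=1/L$ and let $\zeta$ run over the numbers $\pm ie^{lh}$ with integer $|l|\le10L^2$. Define

$$r(x)=\frac12-\sum_\zeta\frac{c_\zeta}{x-\zeta},\qquad c_\zeta=\frac{h|\zeta|}{2\pi}.$$

For real $x\ne0$,

$$r(x)=\frac12-\frac{h\operatorname{sign}x}{2\pi}\sum_{|l|\le10L^2}\operatorname{sech}(lh-\ln|x|).$$

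By Poisson summation, the same sum over all integers is $(\pi/h)(1+O(e^{-\pi^2/h}))$. Estimating its tails and using $|\operatorname{sech}'|\le\operatorname{sech}$, we obtain $|r(x)|\le2$ and $|xr'(x)|\le1$ for real $x$, and

$$r(x)=\mathbf 1_{x<0}+O(\eta^9)\qquad(\eta\le|x|\le5). \tag{4.4}$$

With $z$ as in Theorem 2.1, put $G_1=(g_0,g_1,z)$ and $X(t)=H(t)-p(t)I$. Let $Z(t)$ be the matrix whose blocks of columns are $r(X(t))$ and all the $(X(t)-\zeta I)^{-1}G_1$. Then $\|Z(t)\|\le\eta^{-11}$. Define

$$\Gamma_J=\int_JZ(t)Z(t)^*\,dt. \tag{4.5}$$

This matrix is real, since the poles occur in conjugate pairs.

On each piece of $p$, the matrix $Z$ has a representation of the form (4.1) with $nL^{O(1)}$ diagonal entries; a constant term corresponds to $\Lambda_l=0$. Its contribution to (4.5) is $C\,(\Theta\circ C'C'^*)\,C^*$. Here $\circ$ is the entrywise product, and

$$\Theta_{ll'}=\int\frac{du}{(1-u\Lambda_l)(1-u\overline{\Lambda_{l'}})},$$

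taken over the part of the piece that lies in $J$. Each of these elementary integrals can be evaluated with negligible error in $L^{O(1)}$ bit operations. Hence $\Gamma_J$ costs $n^\tau(\rho L)^{O(1)}$.

Choose a threshold in $[\eta^{17},2\eta^{17}]$ at distance at least $\eta^{17}/(4n+4)$ from the spectrum of the computed $\Gamma_J$. Let $W_J\subset\mathbb R^n$ be the invariant subspace for the eigenvalues above the threshold. Because of the gap, an approximate diagonalization gives its dimension and, with negligible error, its projector. A QR factorization of the projector times a real Gaussian matrix gives a basis. We have

$$w^T\Gamma_Jw\le3\eta^{17}\qquad\text{for every unit vector }w\perp W_J. \tag{4.6}$$

The reduction can now be stated.

**Algorithm 4.1:**

> Draw $z$ uniformly from the unit sphere, to negligible error.
>
> Compute a piecewise polynomial $p$ satisfying (4.3).
>
> Start a list with the interval $[0,1]$.
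>
> While the list is nonempty:
>> Remove an interval $J$, and compute $\Gamma_J$ and $W_J$.
>>
>> If $\dim W_J\le\kappa L^{21}$, output $W_J$. Otherwise put both halves of $J$ on the list.

**Theorem 4.2.** Algorithm 4.1 takes $n^\tau(\rho L)^{O(1)}$ expected bit operations. It outputs at most $\rho^2L^4$ subspaces, each of dimension at most $nL^{21}/\rho$. With probability at least $1-\varepsilon$, one of them contains a point $s$ with $\|s\|\le1$ and $\varphi(s)\le\varphi^*+O(\varepsilon)$.

*Proof:* Apply Theorem 3.4 with $\mathcal G$ the complex range of $G_1$, and suppose $J$ has property (b). By (4.3), every eigenvector of $X(t)$ with eigenvalue at most $\eta$ satisfies (3.7). On the other eigenvectors, $r(X(t))$ is $O(\eta^9)$. Each column of $(X(t)-\zeta I)^{-1}G_1$ has norm at most $\eta^{-10}$ and satisfies (3.7) with $y=p(t)+\zeta$. Therefore

$$\|\Pi_{V_J^\perp}Z(t)\|=O(\eta^9)\qquad(t\in J).$$

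By the minimax principle, all but $\dim V_J$ eigenvalues of $\Gamma_J$ are $O(\eta^{18})$. Thus $J$ is not split. An interval of length at most $\eta^{40}$ is not split either, since then $\|\Gamma_J\|\le\eta^{18}$. Only $O(\rho^2L^3)$ intervals are split in all. This proves the claims about number, dimension and cost.

Now suppose the conclusion of Theorem 2.1 holds, and write the right side of (2.1) as $-G_1a$ with $\|a\|\le2$. Let $t\in[0,1]$ satisfy $|t-t^*|\le\eta^2$, and put $\xi=-\alpha-p(t)$. By (2.2) and (4.3), $-5\le\xi\le-\eta$. Also

$$(X(t)-\xi I)\hat s=-G_1a+e,\qquad\|e\|\le2\eta^2. \tag{4.7}$$

Consider the divided difference

$$r_\xi(x)=\frac{r(x)-r(\xi)}{x-\xi}=\sum_\zeta\frac{c_\zeta}{(\xi-\zeta)(x-\zeta)}.$$

It has modulus at most $8/\eta$ on the real line: use $|r|\le2$ when $|x-\xi|\ge|\xi|/2$, and the derivative bound otherwise. Applying $r_\xi(X(t))$ to (4.7) gives

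$$r(\xi)\hat s=r(X(t))\hat s+\sum_\zeta\frac{c_\zeta}{\xi-\zeta}(X(t)-\zeta I)^{-1}G_1a+O(\eta). \tag{4.8}$$

As in Gay's special case, the step is a combination of solutions of shifted systems and a vector drawn from the low end of the spectrum.

There are $O(L^2)$ coefficients $c_\zeta/(\xi-\zeta)$, each of modulus at most $1/L$, and $r(\xi)=1+O(\eta^9)$. Thus $\hat s=Z(t)v(t)+O(\eta)$ with $\|v(t)\|=O(1)$.

At most $\eta^{-3}$ intervals produce output, and they cover $[0,1]$. One of them, $J$, meets the set $|t-t^*|\le\eta^2$ in length at least $\eta^5$. For a unit vector $w\perp W_J$, averaging over this intersection and using (4.6) gives

$$|w^T\hat s|\le O\big((\eta^{-5}w^T\Gamma_Jw)^{1/2}\big)+O(\eta)=O(\eta).$$

The orthogonal projection of $\hat s$ onto $W_J$ is the required point. ∎

## 5. The Cost of a Step

For problems of very small dimension we use Bienstock's theorem [Bie16]. *Consider a rational quadratic program with a fixed number of quadratic inequalities, at least one of them strictly convex. In time polynomial in the input length and $\log(1/\varepsilon)$, one can either prove infeasibility or find a point that violates each constraint by at most $\varepsilon$ and whose objective value exceeds that of every feasible point by at most $\varepsilon$.*

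Bisection on a common upper bound for $\varphi_0$ and $\varphi_1$, followed by scaling into the ball, then solves (1.4) to accuracy $O(\varepsilon)$ in polynomial time.

**Theorem 5.1.** For every $\tau>\omega$ there are a constant $C_\tau$ and a randomized algorithm with the following property. Given data satisfying (1.2) and $0<\varepsilon<1/2$, it takes

$$O\big(n^\tau\log^{C_\tau}(n/\varepsilon)\big)$$

expected bit operations. With probability at least $1-\varepsilon$, it either returns an $\varepsilon$-optimal step for (1.1) or correctly reports that (1.1) is infeasible.

*Proof:* We may assume $2<\tau\le3$. We first solve (1.4). Take a tolerance $\varepsilon'$, to be fixed below, and let $\eta$ be the largest power of two allowed by the first condition in (1.5) for $\varepsilon'$ and the original $n$. Put

$$\rho=\lceil L^b\rceil,\qquad b=\frac{21\tau+5}{\tau-2}\ge68.$$

Keep $\varepsilon'$, $\eta$ and $\rho$ fixed throughout the following recursion.

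Given a problem of dimension $n'\le\rho$, use Bienstock's algorithm. Otherwise run Algorithm 4.1. For each output subspace, with orthonormal basis $W$, solve the problem with data $W^TH_jW$, $W^Tg_j$ and $c_j$ recursively. Multiply the answers by their bases and return the best one. A subspace of dimension zero contributes the point $0$.

Before each call, multiply the data by $1-\eta$ and round them to $O(L)$ bits, so that the norm bounds are preserved. Treat returned points in the same way. These changes alter objective values by $O(\eta)$ at each level.

By Theorem 4.2, the dimensions $n_l$ of the subproblems satisfy $n_l\le n'/2$ and

$$\sum_ln_l^\tau\le\rho^2L^4\Big(\frac{n'L^{21}}\rho\Big)^\tau\le\frac{(n')^\tau}2. \tag{5.1}$$

The sum of the $\tau$-th powers of all dimensions in the recursion is thus at most $2n^\tau$. Apart from its recursive calls, a problem of dimension $n'$ costs $(n')^\tau L^{O(1)}$. This also holds at the leaves, where $n'\le\rho=L^{O(1)}$. The total expected cost is $n^\tau L^{O(1)}$.

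The depth is at most $\log_2n$. For correctness it suffices that Theorem 4.2 succeed along one chain of subproblems, each chosen to contain the good point of its predecessor. The error and the probability of failure are therefore both $O(\varepsilon'\log2n)$.

Finally consider (1.1). On the unit ball, $|\varphi_0|<4$. For $\beta\in[-4,4]$, minimize $\max\{\varphi_0-\beta,\varphi_1\}$ to accuracy $\varepsilon/8$. Evaluate this function at the returned point to accuracy $\varepsilon/8$, and accept $\beta$ if the computed value is at most $\varepsilon/4$.

An accepted $\beta$ comes with a point satisfying $\varphi_0\le\beta+\varepsilon/2$ and $\varphi_1\le\varepsilon/2$. A rejected $\beta$ is smaller than $\varphi_0$ at every feasible point. If $\beta=4$ is rejected, report infeasibility. Otherwise bisect $[-4,4]$, keeping the upper end accepted and the lower end rejected or equal to $-4$. When the ends differ by at most $\varepsilon/2$, the point belonging to the upper end is $\varepsilon$-optimal.

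There are $O(\log(1/\varepsilon))$ calls. Taking $\varepsilon'=c\,\varepsilon^2/\log2n$, with a small constant $c$, gives the required accuracy and probability, and $L=O(\log(n/\varepsilon))$. ∎

If $\varphi_1$ is convex and a point $s_0$ of the unit ball is known with $\varphi_1(s_0)\le-\gamma\le-\varepsilon$, the step can be made exactly feasible. Moving it a fraction $\varepsilon/\gamma$ of the way toward $s_0$ does this and increases $\varphi_0$ by at most $4\varepsilon/\gamma$.

We have no numerical experience to report. The powers of $L$ were chosen to simplify the proofs, and they make the algorithm impractical as it stands. The proof also does not extend directly to a third constraint: both the count of critical points and the scale invariance used in Lemma 3.3 depend on $t$ being a single variable.

## REFERENCES

[AiZ09] Ai, W.; & Zhang, S. (2009), "Strong Duality for the CDT Subproblem: A Necessary and Sufficient Condition", *SIAM J. Optim.* 19, pp. 1735–1756.

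[BanGKS23] Banks, J.; Garza-Vargas, J.; Kulkarni, A.; & Srivastava, N. (2023), "Pseudospectral Shattering, the Sign Function, and Diagonalization in Nearly Matrix Multiplication Time", *Found. Comput. Math.* 23, pp. 1959–2047.

[Bar93] Barvinok, A.I. (1993), "Feasibility Testing for Systems of Real Quadratic Equations", *Discrete Comput. Geom.* 10, pp. 1–13.

[Bie16] Bienstock, D. (2016), "A Note on Polynomial Solvability of the CDT Problem", *SIAM J. Optim.* 26, pp. 488–498.

[BurA26] Burer, S.; & Anstreicher, K. (2026), "Applications of the Lorentz Positive Cone in Nonconvex Quadratic Optimization", arXiv:2609.32017.

[CelDT85] Celis, M.R.; Dennis, J.E.; & Tapia, R.A. (1985), "A Trust Region Strategy for Nonlinear Equality Constrained Optimization", pp. 71–82 of *Numerical Optimization 1984*, SIAM, Philadelphia.

[ChaF90] Chazelle, B.; & Friedman, J. (1990), "A Deterministic View of Random Sampling and Its Use in Geometry", *Combinatorica* 10, pp. 229–249.

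[Cla87] Clarkson, K.L. (1987), "New Applications of Random Sampling in Computational Geometry", *Discrete Comput. Geom.* 2, pp. 195–222.

[ConL17] Consolini, L.; & Locatelli, M. (2017), "On the Complexity of Quadratic Programming with Two Quadratic Constraints", *Math. Programming* 164, pp. 91–128.

[DavS01] Davidson, K.R.; & Szarek, S.J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces", pp. 317–366 of *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, Amsterdam.

[Dem92] Demailly, J.-P. (1992), "Regularization of Closed Positive Currents and Intersection Theory", *J. Algebraic Geom.* 1, pp. 361–409.

[DemDH07] Demmel, J.; Dumitriu, I.; & Holtz, O. (2007), "Fast Linear Algebra Is Stable", *Numer. Math.* 108, pp. 59–91.

[DemDHK07] Demmel, J.; Dumitriu, I.; Holtz, O.; & Kleinberg, R. (2007), "Fast Matrix Multiplication Is Stable", *Numer. Math.* 106, pp. 199–224.

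[EftPR10] Eftang, J.L.; Patera, A.T.; & Rønquist, E.M. (2010), "An 'hp' Certified Reduced Basis Method for Parametrized Elliptic Partial Differential Equations", *SIAM J. Sci. Comput.* 32, pp. 3170–3200.

[Gay79] Gay, D.M. (1979), "Computing Optimal Locally Constrained Steps", MRC Technical Summary Report 2013, University of Wisconsin–Madison.

[GroLS88] Grötschel, M.; Lovász, L.; & Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

[Ohs88] Ohsawa, T. (1988), "On the Extension of $L^2$ Holomorphic Functions II", *Publ. RIMS Kyoto Univ.* 24, pp. 265–275.

[OhsT87] Ohsawa, T.; & Takegoshi, K. (1987), "On the Extension of $L^2$ Holomorphic Functions", *Math. Z.* 195, pp. 197–204.

[Ope26] OpenAI (2026), "An Upper Bound of 9/4 for the Matrix Multiplication Exponent", preprint, github.com/openai/math.

[SakNTI16] Sakaue, S.; Nakatsukasa, Y.; Takeda, A.; & Iwata, S. (2016), "Solving Generalized CDT Problems via Two-Parameter Eigenvalues", *SIAM J. Optim.* 26, pp. 1669–1694.

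[ShiZ99] Shiffman, B.; & Zelditch, S. (1999), "Distribution of Zeros of Random and Quantum Chaotic Sections of Positive Line Bundles", *Comm. Math. Phys.* 200, pp. 661–683.

[Ste93] Stenger, F. (1993), *Numerical Methods Based on Sinc and Analytic Functions*, Springer, New York.

[WilXXZ24] Vassilevska Williams, V.; Xu, Y.; Xu, Z.; & Zhou, R. (2024), "New Bounds for Matrix Multiplication: From Alpha to Omega", *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

[Yua90] Yuan, Y. (1990), "On a Subproblem of Trust Region Algorithms for Constrained Optimization", *Math. Programming* 47, pp. 53–63.
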